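# Weight Decay Condenses Univariate ReLU Networks onto the Kinks of the Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained with weight decay from a large initialization are observed to fit first and align their neurons much later. The existing analysis of this alignment is conditional and does not relate the final directions to the target. We prove the alignment, and identify the directions, for univariate two-layer ReLU networks trained by gradient flow on the population risk. The target is any continuous piecewise linear function with $k$ kinks. At every width, almost every balanced initialization leads to a network whose amplitude is concentrated, up to the order of the weight decay, near $O(k+1)$ directions. From a wide Gaussian initialization in the kernel regime, these directions are given by the kinks of the target, the two endpoints of the input interval, and at most one further line. We make no assumption on the trajectory and add no linear term to the network. Stationarity alone cannot give this result: we construct stationary points with equally small objective whose neurons are spread out. The proof shows that such points contain an unstable zigzag, and that the flow avoids them even when some neurons vanish.

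## 1 Introduction

A wide network can represent a simple function with many neurons whose contributions largely cancel. Training often removes this redundancy by aligning the neurons along a few directions, which is called condensation (Luo et al., 2021). In the kernel regime the network fits before its neurons have moved (Jacot et al., 2018), so any alignment must come later.

Xu et al. (2026) identify weight decay as a cause of this late alignment. For univariate ReLU networks they describe three stages: fitting, compression and condensation. Their condensation theorem assumes that the neurons are balanced and already lie near a deep, slowly moving extremum of the residual correlation field. They note that the theory does not connect the resulting directions with those of the target, and that their experiments produce extra directions. They also stress that the existence of sparse minimizers does not show that training finds a sparse network.

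This leaves two questions. Does the flow condense at all? If so, does it condense on the target?

**Main contributions.** We answer both questions for the architecture, penalty and initialization scale of Xu et al., with population risk and balanced initialization.

1. From a wide Gaussian initialization, the flow condenses on $k+2$ lines determined by the target and at most one more (Theorem 1).
2. Before that, it fits and compresses while its directions stay spread out, until time $\frac{1-2\gamma}{2\lambda}\log m+O(1/\lambda)$ (Theorem 2).
3. At any width and scale, almost every initialization condenses on $O(k+1)$ lines, with constants that depend only on the input density (Theorem 3).
4. "Almost every" cannot be replaced by "every" (Proposition 4).

## 2 Related Work

**Sparsity under weight decay.** Sparse minimizers exist for norm-regularized networks (Savarese et al., 2019; Parhi and Nowak, 2021). On finite data, minimizers and stationary points have finitely many directions, but the bounds count activation patterns and grow with the sample (de Dios and Bruna, 2020; Kim et al., 2025). Bounds in terms of the target are known for univariate classification (Safran et al., 2022), and for bias-free planar networks with positive output weights (Zimmermann et al., 2026). Both follow from first-order conditions, which Proposition 4 shows to be insufficient here. For a polynomial target in three dimensions, every effective width can be locally attracting (Huang et al., 2026).

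**Recovery of target neurons.** Zhou et al. (2021) prove local recovery for absolute-value networks with positive output weights. We use their observation that small error forces a neuron near each target neuron. Zhou and Ge (2024) allow both signs and work in any dimension. They add an affine term to the network, solve a convex program midway, and decrease the weight decay on a schedule. The global result of Chizat and Bach (2018) requires infinite width and assumes convergence. Our result is univariate, but it concerns one uninterrupted flow at finite width with constant weight decay.

**Saddle points.** For affine targets without weight decay, Cheridito et al. (2022) classify the critical points and find equally spaced zigzag saddles. Cheridito et al. (2024) study their avoidance, following the stable-manifold approach of Lee et al. (2016). This is the closest precedent for our Stage III. We replace the classification by a local instability criterion that allows irregular spacing, kinks in the target and weight decay.

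## 3 Preliminaries

### 3.1 Basic notation

Inputs lie in $[-1,1]$. Their density $p$ is positive and real-analytic on this closed interval; the uniform density is an example. Write $\langle f,h\rangle=\int_{-1}^1 fh\,p\,dx$ and $y_+=\max(y,0)$.

The target $f_\star$ is continuous and piecewise linear, with kinks $\tau_1<\dots<\tau_k$ and nonzero slope jumps $J_1,\dots,J_k$. Its *nodes* are the kinks and the endpoints $\pm1$. The positive constants $c,C$ may change from line to line. They never depend on $m$ or $\lambda$.

### 3.2 Network and training objective

Let
$$
f_\Theta(x)=\sum_{i=1}^m a_i(w_ix+b_i)_+,\qquad e=f_\Theta-f_\star,\qquad L=\langle e,e\rangle,\qquad \Phi=L+\frac\lambda2|\Theta|^2 ,
$$
with $\lambda>0$. Training is the flow $\dot\Theta=-\nabla\Phi$.

Write $v_i=(w_i,b_i)$. An initialization is *balanced* if $v_i\ne0$ and $a_i=s_i|v_i|$ with $s_i\in\{\pm1\}$. "Almost every" refers to Lebesgue measure on $(v_i)$, for each choice of signs.

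The *large initialization* draws $v_i\sim N(0,m^{-2\gamma}I_2)$ and uniform signs independently, with fixed $1/4\le\gamma<1/2$.

### 3.3 Amplitude and angular dynamics

Write $v_i=r_iu(\theta_i)$ with $u(\theta)=(\cos\theta,\sin\theta)$. Set
$$
A_i=r_i^2,\qquad \mathcal A=\sum_iA_i,\qquad \phi_\theta(x)=(x\cos\theta+\sin\theta)_+,\qquad q(\theta)=\langle e,\phi_\theta\rangle .
$$
The function $q$ is the residual correlation field of Xu et al. As in their Proposition 1, $a_i^2-r_i^2$ decays at rate $2\lambda$, so balance is preserved. Hence $f_\Theta=\sum_is_iA_i\phi_{\theta_i}$, $\Phi=L+\lambda\mathcal A$, and
$$
\dot r_i=-r_i\big(\lambda+2s_iq(\theta_i)\big),\qquad \dot\theta_i=-2s_iq'(\theta_i). \tag{1}
$$

### 3.4 Neuron condensation

The directions $\theta$ and $\theta+\pi$ have their kink at the same point, $-\tan\theta$. We call a direction modulo $\pi$ a *line*. The lines of the target are
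$$
\mathcal D_\star=\{-\arctan\tau:\ \tau\text{ is a node}\}.
$$
For a finite set of lines $\mathcal D$, the amplitude at angular distance at least $\delta$ from $\mathcal D$ is
$$
S(\mathcal D,\delta)=\sum_{i:\ \operatorname{dist}(\theta_i,\mathcal D)\ge\delta}A_i .
$$
This sum is unsigned. A small risk does not make it small, because neurons can cancel.

## 4 Main results

**Theorem 1 (Condensation on the target).** There are $\lambda_0,\alpha,C>0$, depending only on $p$ and $f_\star$, with the following property. Fix $\lambda\le\lambda_0$ and use the large initialization. With probability tending to one as $m\to\infty$, the flow converges, and there is a line $\theta_0$ such that the limit satisfies
$$
L\le C\lambda^{1+\alpha},\qquad \mathcal A\le C,\qquad S(\mathcal D_\star\cup\{\theta_0\},\delta)\le C\lambda^\alpha\delta^{-4}\quad(0<\delta\le1). \tag{2}
$$

Taking $\delta=\lambda^{\alpha/5}$, all but $O(\lambda^{\alpha/5})$ of the amplitude lies within $\lambda^{\alpha/5}$ of at most $k+3$ lines.

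Every kink is also occupied. The first two bounds in (2) give $\|e\|_\infty\le C\lambda^{1/3}$. By (10) below, the amplitude within a small fixed $\delta$ of the line of $\tau_j$ is then at least $|J_j|-C\lambda^{1/3}/\delta$.

### 4.1 Stages I and II: Fitting and compression

Let $M(t)=\mathcal A(0)\mathrm e^{-2\lambda t}$, the total amplitude that pure decay would leave.

**Theorem 2 (Fitting and compression without alignment).** For every $\eta>0$ there are $K,C,\lambda_0$, depending only on $\eta,p,f_\star$, with the following property. Fix $\lambda\le\lambda_0$, use the large initialization, and define $T$ by $M(T)=K$. With probability tending to one as $m\to\infty$:

1. $L(t)\le C(\mathrm e^{-\lambda t}L(0)+\lambda)$ while $M(t)\ge1/\lambda$.
2. $|\mathrm e^{\lambda t}\Theta(t)-\Theta(0)|\le\eta|\Theta(0)|$ for all $t\le T$.
3. $\Phi(\Theta(T))\le C\lambda$.

The proof is in Appendix B. Since $\mathcal A(0)\approx2m^{1-2\gamma}$, we have $T=\frac{1-2\gamma}{2\lambda}\log m+O(1/\lambda)$. At that time the network fits well and has bounded amplitude, but its directions are still nearly uniform.

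### 4.2 Stage III: Zigzag instability and neuron condensation

**Theorem 3 (Condensation from almost every initialization).** For every $m$ and $\lambda>0$, the flow converges from every balanced initialization. For almost every such initialization, the limit has the following properties.

(a) There is a set $\mathcal D$ of at most $C(k+1)$ lines with $S(\mathcal D,\delta)\le C\lambda\delta^{-4}$ for $0<\delta\le1$. Here $C$ depends only on $p$.

(b) If $\Phi\le B\lambda$ and $\lambda\le\lambda_0$, then (2) holds. Here $\lambda_0,\alpha,C$ depend only on $B,p,f_\star$.

Since $\Phi$ decreases along the flow, Theorem 1 follows from Theorem 2 and Theorem 3(b).

The proof of Theorem 3 has three steps.

- At a stationary point, the error at all but $O(k+1)$ of the network's knots is $O(\lambda)$, unless the error zigzags across eleven consecutive knots. In that case, sliding three vertices of the zigzag lowers $\Phi$ at second order (Appendix C).
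- Almost every trajectory avoids such limits (Appendix D).
- Where the error is $O(\lambda)$, an integral identity shows that there is little amplitude. For part (b), the same structure reduces the network to bounded width, where a Łojasiewicz inequality applies (Appendix E).

The second-order step cannot be omitted.

**Proposition 4 (Stationary points that are not condensed).** Let $p=1/2$. There are absolute constants $c,C$ such that, for every small $\lambda$, some affine target with coefficients bounded by $C$ has a balanced stationary point with $\Phi\le C\lambda$ and $\mathcal A\ge c$, at which every arc of length $\delta$ carries amplitude at most $C(\delta+\lambda^{1/4})$.

The construction is in Appendix F.

## 5 Discussion

Theorem 1 limits the extra directions that training can produce. Apart from amplitude that vanishes with $\lambda$, only the two endpoint lines and one further line can appear. These supply an affine function, which may be needed because reversing a neuron changes the output by an affine term.

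We do not determine the orientation chosen at each kink, so we do not claim that the limit minimizes $\Phi$. We also give no bound on the duration of Stage III, and the exponent $\alpha$ is not explicit. The theorems concern balanced initialization and the population risk, and say nothing about a fixed small sample. The instability argument uses the ordering of knots, so higher input dimension needs a new idea.

## 6 Conclusion

For univariate piecewise linear targets, the passage from kernel fitting to condensation can be proved from initialization to the limit. Weight decay first compresses the network while preserving its fit. It then leaves appreciable amplitude only at the nodes of the target and on one further line. Diffuse stationary points exist, but almost every trajectory avoids them.

## References

- J. Bolte, A. Daniilidis, A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.*, 2007.
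- P. Cheridito, A. Jentzen, F. Rossmannek. Landscape analysis for shallow neural networks: complete classification of critical points for affine target functions. *J. Nonlinear Sci.*, 2022.
- P. Cheridito, A. Jentzen, F. Rossmannek. Gradient descent provably escapes saddle points in the training of shallow ReLU networks. *J. Optim. Theory Appl.*, 2024.
- L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
- J. de Dios, J. Bruna. On sparsity in overparametrised shallow ReLU networks. arXiv:2006.10225, 2020.
- L. Huang, L. Pang, T. Wang, J. Lin. Local attraction to every effective width in shallow ReLU regression. arXiv:2612.36301, 2026.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- S. Kim, A. Mishkin, M. Pilanci. Exploring the loss landscape of regularized neural networks via convex duality. ICLR, 2025.
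- K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 1998.
- J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT, 2016.
- T. Luo, Z.-Q. J. Xu, Z. Ma, Y. Zhang. Phase diagram for two-layer ReLU neural networks at infinite-width limit. *JMLR*, 2021.
- R. Parhi, R. Nowak. Banach space representer theorems for neural networks and ridge splines. *JMLR*, 2021.
- I. Safran, G. Vardi, J. Lee. On the effective number of linear regions in shallow univariate ReLU networks. NeurIPS, 2022.
- P. Savarese, I. Evron, D. Soudry, N. Srebro. How do infinite width bounded norm networks look in function space? COLT, 2019.
- C. Xu, P. Lin, Z. Zhou, Z.-Q. J. Xu. Weight decay and neuron condensation: a three-stage analysis of two-layer ReLU networks. arXiv:2610.04533, 2026.
- M. Zhou, R. Ge. How does gradient descent learn features: a local analysis for regularized two-layer neural networks. arXiv:2406.01766, 2024.
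- M. Zhou, R. Ge, C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. arXiv:2102.02410, 2021.
- J. P. Zimmermann, A. Balakin, M. Grillo, G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.

## Appendix A. Neuron dynamics

### A.1 Knot coordinates

On the *active arc* $[\pi/4,3\pi/4]$, the feature $\phi_\theta$ is affine on $[-1,1]$. On the *dead arc* $[5\pi/4,7\pi/4]$ it vanishes. Every other neuron has a knot $t_i=-\tan\theta_i\in(-1,1)$ and an orientation $o_i=\operatorname{sgn}\cos\theta_i$. Its output is
$$
c_i\big(o_i(x-t_i)\big)_+,\qquad c_i=s_iA_i/\omega(t_i),\qquad \omega(t)=\sqrt{1+t^2}.
$$
Sums involving $c_i$ run over these neurons. As distributions on $(-1,1)$,
$$
e''=\sum_ic_i\delta_{t_i}-\sum_jJ_j\delta_{\tau_j}.
$$

Let $\mu=(\langle e,x\rangle,\langle e,1\rangle)$, and set
$$
Q(t)=\langle e,|x-t|\rangle,\qquad \beta(t)=\mu_1-\mu_2t,\qquad Q_o=Q+o\beta .
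$$
Then $Q''=2pe$. The field $q$ equals $Q_o(t)/(2\omega(t))$ at a direction with an interior knot, $\mu\cdot u(\theta)$ on the active arc, and zero on the dead arc.

It follows that $q$ is $C^1$, and that $q''$ is continuous except for jumps at odd multiples of $\pi/4$. Moreover,
$$
\|q''\|_{L^2}\le C\sqrt L,\qquad \|q''\|_\infty\le C\|e\|_\infty,\qquad q(\theta)-q(\theta+\pi)=\mu\cdot u(\theta). \tag{3}
$$

### A.2 Convergence and stationarity

We use two published results.

- **Finite length** (Kurdyka, 1998, Theorem 2). On a bounded open set, gradient trajectories of a positive $C^1$ function definable in an o-minimal structure have finite length.
- **Łojasiewicz inequality** (Bolte et al., 2007, Theorem 3.1, with compactness). Let $h\ge0$ be $C^1$ and subanalytic. On any compact set there are $\varepsilon,C>0$ and $\alpha\in(0,1]$ such that $h\le C|\nabla h|^{1+\alpha}$ wherever $h\le\varepsilon$.

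The vector field (1) is locally Lipschitz and $\Phi$ decreases. So trajectories are global and bounded, and each $r_i$ stays positive. The function $\Phi$ is $C^1$ where all $v_i\neq0$. It is globally subanalytic, because it is built polynomially from the parameters and from integrals of $x^np(x)$ over intervals with semialgebraic endpoints. Hence $\Theta(t)$ converges.

Call a neuron *live* if its limiting amplitude is positive. By (1), a live neuron satisfies $2q(\theta_i)=-s_i\lambda$ and $q'(\theta_i)=0$ at the limit. No live neuron lies in the dead arc. If one lies in the active arc, then $|\mu|=\lambda/2$ and its direction is parallel to $\mu$. For an interior knot, the conditions read
$$
Q(t_i)=\Gamma_i(t_i),\qquad Q'(t_i)=\Gamma_i'(t_i),\qquad \Gamma_i:=-o_i\beta-s_i\lambda\omega. \tag{4}
$$
Thus $Q$ is tangent at each live knot to one of four curves, each with $|\Gamma''|\le\lambda$.

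### A.3 A pointwise bound on the error

The next lemma is a one-dimensional identity of Pohozaev type. It holds at every balanced parameter, stationary or not.

**Lemma 5.** With $C$ depending only on $p$, the nodes and the Lipschitz constant of $f_\star$,
$$
\|e\|_\infty^2\le C\Big(L+\sum_i|c_i||Q'(t_i)|+(1+\mathcal A)|\mu|\Big).
$$

*Proof.* Let $\sigma=pe^2-Q'e'$ on an interval between consecutive nodes. Between knots, $\sigma'=p'e^2$. Each neuron contributes a jump $-c_iQ'(t_i)$. So the oscillation of $\sigma$ on the interval is at most $CL+\sum_i|c_i||Q'(t_i)|$.

For a fixed smooth probability density $\zeta$ supported inside the interval,
$$
\int\zeta\sigma=3\int\zeta pe^2+\int\zeta'Q'e\le CL .
$$
Hence $\sup\sigma\le CL+\sum_i|c_i||Q'(t_i)|$.

If $|e|$ attains its maximum in $(-1,1)$, the one-sided slopes of $e$ there have weakly opposite signs. One of the one-sided limits of $\sigma$ is then at least $pe^2$. If the maximum is at $\pm1$, use $|Q'(\pm1)|\le|\mu|$ and $|e'|\le C(1+\mathcal A)$. ∎

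## Appendix B. Proof of Theorem 2

Put $g=|\nabla L|$, $z=\lambda M$ and $D(t)=\int_0^tg/\sqrt M$. Variation of constants gives
$$
|\Theta(t)-\mathrm e^{-\lambda t}\Theta(0)|\le\sqrt M\,D. \tag{5}
$$
Direct differentiation and the identity $\nabla L\cdot\Theta=4\langle e,f_\Theta\rangle$ give
$$
g^2=\sum_iA_i\big(8q(\theta_i)^2+4q'(\theta_i)^2\big),\qquad \dot L=-g^2-4\lambda L-4\lambda\langle e,f_\star\rangle. \tag{6}
$$

Since $1/4\le\gamma<1/2$, we have $\mathbb EL(0)\le C$, and $\mathcal A(0)\to\infty$ in probability. By this and the law of large numbers, we may assume two things:

- $L(0)\le\mathcal A(0)^{1/4}$.
- For $\lambda^{1/3}\le\delta\le1$, every arc of radius $\delta/2$ initially carries amplitude at least $\delta\mathcal A(0)/10$.

### B.1 Two estimates

There is an absolute $c_1>0$ such that, for $\lambda^{1/3}\le\delta\le1$,
$$
D^2\le c_1\delta^3\quad\Longrightarrow\quad\text{every arc of radius }\delta\text{ carries amplitude at least }cM\delta. \tag{7}
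$$
To see this, consider the neurons that start in the concentric arc of radius $\delta/2$, and put $\bar v_i=\mathrm e^{-\lambda t}v_i(0)$. If such a neuron has left the larger arc, or has $|v_i|<|\bar v_i|/2$, then $|v_i-\bar v_i|\ge c\delta|\bar v_i|$. By (5), these neurons have $\sum|\bar v_i|^2\le CMD^2/\delta^2\le M\delta/20$. The remaining ones give (7).

Next, suppose an arc of radius $\delta\le1$ around $\theta$ carries amplitude at least $a$. By (6), some neuron in it has $q^2+q'^2\le g^2/(4a)$. Taylor's formula and (3) give
$$
|q(\theta)|\le g/\sqrt a+C\min\big(\delta^{3/2}\sqrt L,\ \delta^2\|e\|_\infty\big). \tag{8}
$$

We will choose $\varepsilon$ small, then $K$ large, then $\lambda_0$ small. Constants written $C$ in B.2 and B.3 do not depend on $\varepsilon$ or $K$.

### B.2 The range $z\ge\varepsilon$

Let $\delta^3=\lambda+D^2/c_1$, and work up to the first time $\delta=1$. For small $\lambda$ we have $M\delta\ge1$. The target is a finite linear combination of features $\phi_\theta$, so (7) and (8) give
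$$
|\langle e,f_\star\rangle|\le C(g+\delta^{3/2}\sqrt L).
$$
Also,
$$
\frac{d}{dt}(zD^2)=2\sqrt{\lambda z}\,Dg-2\lambda zD^2\le g^2-\lambda zD^2 .
$$
Set $X=L+zD^2/2$. Then (6) and Young's inequality yield
$$
\dot X\le-\lambda X+C\lambda X/z+C\lambda^2 .
$$
Since $\int_0^t\lambda/z\le1/(2z(t))$,
$$
X(t)\le \mathrm e^{C/z(t)}\big(\mathrm e^{-\lambda t}L(0)+C\lambda\big). \tag{9}
$$

Now $D^2\le2X/z$ and $\mathrm e^{-\lambda t}/z\le(\varepsilon\lambda\mathcal A(0))^{-1/2}$. So for large $m$ we have $D^2\le C_\varepsilon\lambda$, and $\delta$ never reaches $1$. Inequality (9) proves item 1. At the time when $z=\varepsilon$, it gives $L+D^2\le C_\varepsilon\lambda$.

### B.3 The range $\varepsilon\ge z\ge K\lambda$

Work up to the first time that $D$ or $L$ reaches a small constant $\eta'\le\eta$. By (5), $\mathcal A\le4M$. By (7), the active arc carries amplitude at least $cM$. On that arc $q^2+q'^2=|\mu|^2$, so $|\mu|\le Cg/\sqrt M$.

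We have $|Q'(t_i)|\le C(|q(\theta_i)|+|q'(\theta_i)|+|\mu|)$. Lemma 5 and Cauchy–Schwarz therefore give
$$
\|e\|_\infty^2\le C(L+\sqrt M g).
$$

For $\delta$ smaller than the distance between nodes, test $e''$ against the hat function of height one and radius $\delta$ at $\tau_j$. This gives
$$
\sum_{|t_i-\tau_j|<\delta}|c_i|\ge|J_j|-4\|e\|_\infty/\delta. \tag{10}
$$
If $\|e\|_\infty$ is small and nonzero, take $\delta=8\|e\|_\infty/|J_j|$. One of the two directions with knot $\tau_j$ then has amplitude at least $|J_j|/4$ within distance $\delta$. Apply (8) there, and use the bound on $\mu$ for the other direction and for the affine part of $f_\star$. The result is
$$
|\langle e,f_\star\rangle|\le C(g+\|e\|_\infty^3).
$$
This inequality is immediate when $e=0$ or $\|e\|_\infty$ is not small.

Insert these bounds in (6). Use $C\lambda M^{3/4}g^{3/2}\le g^2/4+C\lambda z^3$, and absorb $L^{3/2}$ using $L\le\eta'$. We obtain
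$$
\dot L+\tfrac12g^2\le-3\lambda L+C\lambda(\lambda+z^3). \tag{11}
$$
Multiply by $z^{-5/4}$, which grows at rate $5\lambda/2$, and integrate. For small $\lambda$ this gives $L\le C(\lambda+z^{5/4})$.

By (11), $\int g^2\le C(\lambda+z^{5/4})$ over each time window of length at most $1/\lambda$. On such a window, $D$ increases by at most $C(M^{-1/2}+z^{1/8})$. Summing the two geometric series,
$$
D\le C_\varepsilon\sqrt\lambda+C(K^{-1/2}+\varepsilon^{1/8}).
$$
Our choice of constants keeps $D$ and $L$ below $\eta'$ until time $T$. Item 2 follows from (5). Finally, $\Phi(\Theta(T))\le C(\lambda+(K\lambda)^{5/4})+4K\lambda$, which gives item 3. ∎

## Appendix C. Instability of zigzags

Fix a limit of the flow. In this appendix, constants depend only on $p$, and a *knot* is a point of $(-1,1)$ occupied by a live neuron.

A *crossing* is a point where two distinct curves in (4) meet. A crossing is an isolated zero of $\beta$ or a root of the nonzero polynomial $\beta^2-\lambda^2\omega^2$, so there are at most three.

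A *gap* is the closed interval between two consecutive knots. It is *regular* if it has length at most $h_0$ and contains no crossing and no target kink. The small constant $h_0$ is fixed below. At most $C(k+1)$ gaps are irregular.

On a regular gap, $e$ is affine. All live neurons at one endpoint share a curve, and therefore share a sign.

**Lemma 6.** There are $h_0$ and $K_0$ with the following property. Let $[y_1,y_2]$ be a regular gap with $E:=\max_j|e(y_j)|\ge K_0\lambda$. Then $e(y_1)$ and $e(y_2)$ have opposite signs and magnitudes at least $E/3$. The two endpoints have different curves, and the endpoint with positive error has the lower one.

*Proof.* Let $h=y_2-y_1$ and $e_j=e(y_j)$. Let $\Delta$ be the curve at $y_2$ minus the curve at $y_1$. By (4) and Taylor's formula,
$$
\Delta(y_2)=\int_{y_1}^{y_2}(y_2-x)\,2pe\,dx+O(\lambda h^2),\qquad -\Delta(y_1)=\int_{y_1}^{y_2}(x-y_1)\,2pe\,dx+O(\lambda h^2).
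$$
Let $p_0$ be the value of $p$ at any point of the gap. Since $e$ is affine,
$$
2e_1+e_2=\frac{3\Delta(y_2)}{p_0h^2}+\xi_1,\qquad e_1+2e_2=-\frac{3\Delta(y_1)}{p_0h^2}+\xi_2, \tag{12}
$$
with $|\xi_j|\le C(h_0E+\lambda)$. Choose $h_0$ and $K_0$ so that $|\xi_j|\le E/1000$.

The function $\Delta$ does not change sign on the gap. If $\Delta\ge0$, then $2e_1+e_2\ge-E/1000$ and $e_1+2e_2\le E/1000$. These force $e_1\ge E/3$ and $e_2\le-E/3$. If $\Delta\le0$, the signs are reversed. In particular, $\Delta\equiv0$ is impossible. ∎

A *zigzag* is a sequence of eleven consecutive knots $y_0<\dots<y_{10}$ whose ten gaps are regular and whose errors satisfy $E_j:=|e(y_j)|\ge K_0\lambda$.

**Lemma 7.** For $h_0$ small enough and $K_0$ large enough, a zigzag implies that $|\mu|>\lambda$ and that the Hessian of $\Phi$ in the coordinates $(r_i,\theta_i)$ of the live neurons has a negative eigenvalue.

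*Proof.* **The two curves.** By Lemma 6 the errors alternate in sign, so $y_1,\dots,y_9$ are strict local extrema of $e$. The neurons at a maximum are negative, and those at a minimum are positive.

On each gap in $[y_1,y_9]$, Lemma 6 now places the curve of the positive neurons above that of the negative neurons. By (4), the difference of these curves must be
$$
G=2(|\beta|-\lambda\omega)>0 .
$$
So $\beta$ has no zero on $[y_1,y_9]$, and $G$ is concave there.

Since $|\beta|\le|\mu|\omega$, we get $|\mu|>\lambda$. By Appendix A.2, every live neuron then has an interior knot. Hence $\Phi$ is $C^2$ in the live coordinates.

**Neighboring errors are comparable.** We claim that
$$
E_{j\pm1}\le\tfrac74E_j\qquad(3\le j\le7). \tag{13}
$$
Suppose $F:=E_{j+1}>\frac74E_j$. Let $h$ and $h'$ be the lengths of $[y_j,y_{j+1}]$ and $[y_{j+1},y_{j+2}]$. Put $H_l=3G(y_l)/p(y_{j+1})$. Apply (12) to both gaps, using $E_{j+2}\le3F$ on the second. This gives
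$$
H_{j+1}\le0.15\,Fh^2,\qquad H_j-H_{j+1}\ge Fh^2,\qquad H_{j+1}\le5.1\,Fh'^2 .
$$
Concavity gives $0<H_{j+2}\le H_{j+1}-Fhh'$. Thus
$$
F^2h^2h'^2\le H_{j+1}^2\le0.765\,F^2h^2h'^2,
$$
a contradiction. The other inequality in (13) is symmetric.

**A direction of negative curvature.** At a critical point we may compute in the coordinates $(c_i,t_i)$. Consider a variation $(\tilde c_i,\tilde t_i)$, and let $\tilde f$ be the first-order change of the output. The mixed terms vanish by (4), so the second variation is
$$
2\langle\tilde f,\tilde f\rangle+\sum_i\big(2c_ip(t_i)e(t_i)+\lambda|c_i|\omega''(t_i)\big)\tilde t_i^{\,2}. \tag{14}
$$

For $j\in\{3,5,7\}$, let $\Lambda_j$ be the hat function on $[y_{j-1},y_{j+1}]$ with $\Lambda_j(y_j)=1$. Put $\psi_j=-e'\Lambda_j$. Let $\bar c_j$ be the sum of the $c_i$ at $y_j$, which is the jump of $e'$ there.

Moving all neurons at $y_j$ with unit speed gives $\tilde f$ a jump $-\bar c_j$, the same jump that $\psi_j$ has. By also varying the coefficients at $y_{j-1},y_j,y_{j+1}$, we match the three slope changes of $\psi_j$. This gives a variation with $\tilde f=\psi_j+\ell_j$, where $\ell_j$ is affine.

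Three affine functions are linearly dependent. So there are numbers $\kappa_j$, not all zero, with $\sum_j\kappa_j\ell_j=0$. The supports of the $\psi_j$ overlap only at endpoints. For this combination, (14) equals
$$
\sum_j\kappa_j^2\Big(2\langle\psi_j,\psi_j\rangle-2p(y_j)E_j|\bar c_j|+\lambda|\bar c_j|\omega''(y_j)\Big).
$$

Let $h_\pm$ be the lengths of the two gaps at $y_j$, and let $n_\pm=(E_j+E_{j\pm1})/h_\pm$ be the absolute slopes of $e$ on them. Then $|\bar c_j|=n_++n_-$. By (13),
$$
\int\psi_j^2\,dx=\frac13\sum_\pm n_\pm(E_j+E_{j\pm1})\le\frac{11}{12}E_j|\bar c_j| .
$$
Each bracket is therefore at most
$$
2p(y_j)E_j|\bar c_j|\Big(-\frac1{12}+Ch_0+\frac C{K_0}\Big)<0. \qquad∎
$$

**Corollary 8.** Put $K_1=3^{10}K_0$. If there is no zigzag, at most $C(k+1)$ knots have $|e|>K_1\lambda$.

*Proof.* If such a knot were followed by ten regular gaps, Lemma 6 would produce a zigzag. So each such knot is within ten steps of an irregular gap or of the last knot. ∎

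## Appendix D. Almost every trajectory avoids zigzags

The usual stable-manifold theorem does not apply directly, because $\Phi$ is not twice differentiable where neurons vanish.

**Lemma 9.** For fixed $m$, $\lambda$ and signs, the initial points whose limit has a zigzag form a null set.

*Proof.* Neurons that start in the dead arc stay there and do not affect the others, so we discard them. The remaining angles stay in $[-\pi/4,5\pi/4]$. We regard (1) as a locally Lipschitz flow on the convex set $[0,\infty)^m\times[-\pi/4,5\pi/4]^m$.

Fix a trajectory whose limit has a zigzag, and let $q$ be its limiting field. Let $Y$ collect the coordinates of the live neurons. The equations for $Y$ are a gradient system for the metric $\sum_i(2\,dr_i^2+r_i^2\,d\theta_i^2)$. Their limiting linearization $\mathsf H$ is therefore self-adjoint for this metric. By Lemma 7 it has a positive eigenvalue.

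**Vanishing neurons.** Suppose $r_i\to0$. The limit points of $\theta_i(t)$ form an interval $I_i$, and $q'=0$ on $I_i$. For a single point this follows from (1). Otherwise, each interior point is crossed in both directions at arbitrarily late times, which again forces $q'=0$.

Thus $d_i=\lambda+2s_iq$ is constant on $I_i$. Since $r_i\to0$, we have $d_i\ge0$.

Call the one-sided values of $-2s_iq''$ on $I_i$ the *angular rates*. We claim that they are either all positive (type U) or all at most $d_i$ (type S).

If $I_i$ contains neither $\pi/4$ nor $3\pi/4$, there is only one rate, and the claim holds. Otherwise $|q|=|\mu|>\lambda$ on $I_i$. The rate on the active side is $2s_iq=d_i-\lambda$, which is positive because $d_i\ge0$. There is only one other rate. If it is positive the neuron has type U, and if not it has type S. Assign one type to each vanishing neuron.

**The Jacobian near the limit.** Fix a small $\eta>0$. The trajectory eventually stays in a box $\mathcal U$, with rational endpoints and intersected with the state space, on which every vanishing neuron has $r_i\le\eta^2$ and $\dot r_i\le-(d_i-\eta)r_i$.

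Such a neuron affects the others only through $r_i^2\phi_{\theta_i}$. So we can also arrange that the Jacobian of (1) has the following form almost everywhere on $\mathcal U$, where $i$ ranges over the vanishing neurons.

- The $YY$ block is $\mathsf H+O(\eta)$.
- The diagonal entry for $r_i$ is $-d_i+O(\eta)$. The diagonal entry for $\theta_i$ is within $\eta$ of an angular rate.
- All other entries in the columns $r_i$ and $\theta_i$ are $O(r_i)$.
- In the columns $Y$, row $r_i$ is $O(r_i)$ and row $\theta_i$ is $O(1)$.

In this proof, constants may depend on the trajectory, but not on $\eta$.

**A cone estimate.** Take two trajectories that stay in $\mathcal U$ for all $t\ge0$. Put $\varpi_i(t)=1$ for type U, and $\varpi_i(t)=\mathrm e^{-(d_i-\eta)_+t}$ for type S. Both trajectories satisfy $r_i(t)\le\eta^2\varpi_i(t)$.

Let $\xi$ be their difference, with the $\theta_i$ component of each vanishing neuron multiplied by $\eta\varpi_i(t)$. Since $\mathcal U$ is convex, $\xi$ solves a linear equation obtained by averaging and rescaling these Jacobians. After rescaling, every entry outside the diagonal blocks is $O(\eta)$. The diagonal entries for the vanishing radii and the type S angles are at most $C\eta$.

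Let $\xi_u$ consist of the type U angles and the component in the positive eigenspaces of $\mathsf H$. Let $\xi_s$ be the rest. For some $\kappa>0$ independent of $\eta$,
$$
\frac d{dt}|\xi_u|\ge\kappa|\xi_u|-C\eta|\xi|,\qquad \frac d{dt}|\xi_s|\le C\eta|\xi| .
$$
For small $\eta$, the cone $|\xi_u|>|\xi_s|$ is invariant, and $|\xi_u|$ grows exponentially inside it. But $\xi$ is bounded, so $|\xi_u(0)|\le|\xi_s(0)|$.

The points whose forward orbit stays in $\mathcal U$ therefore lie on a Lipschitz graph of positive codimension, which is null. There are countably many rational boxes and integer entry times. The flow maps are locally bi-Lipschitz, so the preimages of these null sets are null. ∎

## Appendix E. Proof of Theorem 3

Convergence was proved in Appendix A.2. By Lemma 9 we may assume that the limit has no zigzag.

Choose a unit vector $\hat\mu$ with $\mu=|\mu|\hat\mu$, and let $\theta_0$ be its line. Every live neuron without an interior knot lies on $\theta_0$.

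### E.1 An amplitude estimate

**Lemma 10.** Let $I\subset[-1,1]$ be an interval. Let $\chi\ge0$ be $C^2$, supported in the interior of $I$, and zero near the target kinks. Take $R=Q$; if all live neurons with knots in $I$ have orientation $o$, one may instead take $R=Q_o$. Then
$$
\lambda\sum_i\chi(t_i)A_i\sin^2(\theta_i-\theta_0)\le C\|\chi\|_{C^2}\int_I(e^2+R^2+R'^2),
$$
where $C$ depends only on $p$.

*Proof.* Put $\hat\beta=\hat\mu_1-\hat\mu_2t$ and
$$
W=\hat\beta'\omega-\hat\beta\omega'=-(\hat\mu_2+\hat\mu_1t)/\omega .
$$
Then $W(t_i)^2=\sin^2(\theta_i-\theta_0)$. Since $\beta$ is a multiple of $\hat\beta$, the terms involving $\beta$ cancel when we insert (4) into $\hat\beta R'-\hat\beta'R$. Hence
$$
c_i\,(\hat\beta R'-\hat\beta'R)(t_i)=\lambda|c_i|W(t_i).
$$
Multiply by $\chi(t_i)W(t_i)$ and sum over $i$.

To bound the left side, let $\zeta$ be $\chi W\hat\beta$ or $\chi W\hat\beta'$. Integration by parts gives
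$$
\sum_ic_i(\zeta R)(t_i)=\int e\,(\zeta R)'',\qquad \sum_ic_i(\zeta R')(t_i)=\int e\,(\zeta'R')'+\int(\zeta p)'e^2 .
$$
The lemma follows from $R''=2pe$ and $A_i\le\sqrt2|c_i|$. ∎

### E.2 Proof of part (a)

Call the nodes, and the knots with $|e|>K_1\lambda$, *exceptional*. By Corollary 8 there are at most $C(k+1)$ exceptional points.

In each open interval between consecutive exceptional points, take the convex hull of the knots it contains, if any. Call this hull a *block*. On a block, $f_\star$ is affine and $|e|\le K_1\lambda$.

If orientation $o$ occurs in a block $I$, then (4) and $Q_o''=2pe$ give
$$
|Q_o|+|Q_o'|\le C\lambda\quad\text{on }I. \tag{15}
$$
If both orientations occur, the same bound holds for $Q=(Q_++Q_-)/2$.

Let $\mathcal D$ consist of $\theta_0$, the lines of the exceptional points and the lines of the block endpoints. On each block $I$ of length at least $2\delta$, apply Lemma 10 with $\chi=1$ at distance at least $\delta$ from the endpoints and $\|\chi\|_{C^2}\le C\delta^{-2}$. By (15), the right side is at most $C\delta^{-2}\lambda^2|I|$.

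Every neuron counted in $S(\mathcal D,\delta)$ lies in such a block and has $\chi(t_i)=1$ and $\sin^2(\theta_i-\theta_0)\ge c\delta^2$. Summing over the blocks gives $S(\mathcal D,\delta)\le C\lambda\delta^{-4}$.

### E.3 Proof of part (b)

Now $\mathcal A\le B$ and $L\le B\lambda$. We build a comparison network of bounded width.

For a neuron in a block $[y,y']$, write $t_i=(1-\nu)y+\nu y'$. Replace it by two neurons of the same orientation at $y$ and $y'$, with coefficients $(1-\nu)c_i$ and $\nu c_i$. This leaves $e$ unchanged outside the blocks and replaces it by its chord on each block. So $e$ changes by at most $2K_1\lambda$.

If the active arc has live neurons, rewrite their affine sum as a combination of $(x+1)_+$ and $(1-x)_+$. Finally, merge neurons with the same knot and orientation.

The new network has at most $C(k+1)$ neurons, with knots in $[-1,1]$ and coefficients bounded in terms of $B$. Let $\tilde L$ be its risk, viewed as a function of the coefficients and knots. This function is $C^1$ and subanalytic. Its partial derivatives are $\tilde Q_{o_i}(t_i)$ and $c_i\tilde Q_{o_i}'(t_i)$, where $\tilde Q_o$ is formed from the new error.

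These derivatives are all $O(\lambda)$. Indeed, $\|\tilde Q_o-Q_o\|_{C^1}\le C\lambda$, and $Q_o,Q_o'$ are $O(\lambda)$ at each new neuron:

- at an exceptional knot, by (4);
- at a block endpoint, by (15);
- at $\pm1$, because these neurons occur only when $|\mu|=\lambda/2$.

There are finitely many possible widths and orientation patterns, and $\tilde L\le C\lambda$ is small. The Łojasiewicz inequality therefore gives $\tilde L\le C\lambda^{1+\alpha}$, with constants independent of $m$. Hence $L\le2\tilde L+C\lambda^2\le C\lambda^{1+\alpha}$.

Apply Lemma 10 once more, with $I=[-1,1]$, $R=Q$, and $\chi=1$ at distance at least $\delta$ from the nodes. Since $\|Q\|_{C^1}\le C\sqrt L$,
$$
S(\mathcal D_\star\cup\{\theta_0\},\delta)\le C\delta^{-4}L/\lambda\le C\lambda^\alpha\delta^{-4}. \qquad∎
$$

## Appendix F. Proof of Proposition 4

Let $n=\lceil\lambda^{-1/4}\rceil$ and $G_0=3\lambda-\lambda\omega$, so that $\lambda\le G_0\le2\lambda$ on $[-1,1]$. Minimize $\int Q''^2$ over $Q\in H^2(-1,1)$ and points $t_1\le\dots\le t_{2n}$ in $[-1,1]$, subject to
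$$
Q(\pm1)=\mp3\lambda,\qquad Q'(\pm1)=0,\qquad Q(t_i)=(-1)^iG_0(t_i).
$$
A minimizer exists because $H^2$ embeds compactly in $C^1$. Its points are distinct and interior, since the prescribed values alternate in sign.

The minimum is of order $\lambda^2n^4\asymp\lambda$. Equal spacing gives the upper bound. For the lower bound, at least $cn$ disjoint triples of consecutive points have span at most $C/n$, and each contributes at least $c\lambda^2n^3$.

The minimizer is a $C^2$ cubic spline. Put $e=Q''$, and let $c_i$ be the jump of $e'$ at $t_i$. By the mean value theorem, $Q'$ takes $2n+1$ alternating signs, starting with minus. Since $Q'(\pm1)=0$, the function $e$ takes $2n+2$ alternating signs, also starting with minus. So $e'$ alternates strictly over its $2n+1$ intervals of constancy, starting and ending with plus. In particular, $c_i$ has sign $(-1)^i$.

Varying $t_i$ in the minimization gives $c_i\big(Q'-(-1)^iG_0'\big)(t_i)=0$. So $Q$ is tangent to $(-1)^iG_0$ at $t_i$.

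Take the balanced network with coefficients $c_i$, knots $t_i$ and orientations $o_i=-(-1)^i$. Define $f_\star=f_\Theta-e$, which is affine. The boundary conditions give $\langle e,|x-t|\rangle=Q(t)$ and $\beta\equiv3\lambda$. Thus (4) holds, and the network is stationary.

Integration by parts gives
$$
\int e^2=\sum_i|c_i|G_0(t_i)+3\lambda\big(e'(-1)+e'(1)\big),\qquad 0<e'(\pm1)\le\sum_i|c_i| .
$$
Hence $\mathcal A\asymp1$ and $\Phi\le C\lambda$, and $f_\star$ has bounded coefficients.

Lemma 5 now gives $\|e\|_\infty\le C\sqrt\lambda$. Across each of the $2n+1$ intervals, $Q$ changes by at least $2\lambda$, while $|Q'|\le\lambda$ at the endpoints. So each interval has length at least $c\lambda^{1/4}$. It follows that $|e'|\le C\lambda^{1/4}$ and $|c_i|\le C\lambda^{1/4}$.

An arc of length $\delta$ contains at most $C(1+\delta\lambda^{-1/4})$ neurons, which proves the amplitude bound. ∎
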